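# On the Length of the Norm-Controlled Regime: An Area Law for Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dimension-free bounds for low-norm linear predictors are tight at every sample size. Does any single learning curve follow them for long? For constrained empirical risk minimization, we show that the answer depends on whether the loss has a kink. For smooth convex Lipschitz losses, the norm bounds the *area* under the normalized learning curve, uniformly over distributions and dimensions. The usual bound can then be tight on only boundedly many scales of the sample size. The same law holds in Gaussian linear regression, ruling out both norm-controlled regimes conjectured by Liang and Srebro (2010). In contrast, the hinge and absolute losses have such regimes of unlimited length. For every convex Lipschitz function of the residual, the largest sustainable rate is, up to universal constants, the Rademacher bound with the Lipschitz constant replaced by the largest jump of the derivative.

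## 1. Introduction

Norm-based bounds (Bartlett & Mendelson, 2002) are often taken to describe the middle of a learning curve, before the dimensionality takes over. Liang & Srebro (2010) made this picture explicit for linear regression. They conjectured two intermediate regimes, decaying as $1/n$ and $1/\sqrt n$, in which the norm alone controls the excess risk. The same picture appears in Srebro et al. (2010). Minimax lower bounds seem to support it, but they choose a new problem for each $n$, whereas a learning curve belongs to one problem. For how long can one problem keep a norm-based bound tight?

Let $E_n$ be the expected excess risk on a fixed problem, and let $\mathcal B_n$ be the bound. On a logarithmic axis for $n$, define the *area* under the normalized curve and the *length* of the norm-controlled regime at level $\kappa$:

$$\mathcal A \stackrel{\rm def}{=}\sum_{n\ge1}\frac1n\cdot\frac{E_n}{\mathcal B_n},\qquad T(\kappa)\stackrel{\rm def}{=}\sum_{n:\,E_n\ge\kappa\mathcal B_n}\frac1n .$$

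Clearly $T(\kappa)\le\mathcal A/\kappa$. If $E_n\ge\kappa\mathcal B_n$ throughout $[N_1,N_2]$, then $T(\kappa)\ge\log(N_2/N_1)$. The known estimate $E_n=O(\mathcal B_n)$ bounds the first $N$ terms of $\mathcal A$ only by $O(\log N)$.

We start from a known identity for mean estimation (Section 2). We then show that $\mathcal A$ is at most a universal constant in Gaussian linear regression (Section 3). Our main results concern general convex losses and arbitrary bounded inputs, where we determine when long regimes exist (Section 4).

**Notation.** The letter $c$ denotes a positive universal constant that may change between occurrences, while $c_0,c_1,c_2$ are fixed universal constants. The vector $Z$ is standard Gaussian. For an input $X\in\mathbb R^d$, let $\Sigma=\mathbb E XX^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The eigenvalues of $\Sigma$ are $\tau_1^2\ge\tau_2^2\ge\cdots$, with $\tau_j=0$ for $j>d$. Given $k$, let $P$ project onto the top $\min(k,d)$ eigenvectors, and let $Q=I-P$. All estimators are measurable.

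## 2. Constrained Mean Estimation

### 2.1. Setup

We observe $n$ points from $\mathcal N(\mu^*,\sigma^2I)$ and project their average onto the sphere of radius $B=\|\mu^*\|$. The error $\hat\Delta$ of this estimator lies in $K=\{\Delta:\|\mu^*+\Delta\|=B\}$, and its excess risk is $\mathcal E(\hat\Delta)=\|\hat\Delta\|^2$.

### 2.2. Preliminary Analysis

With $G=2\sigma Z$, define

$$\Lambda_u(v)\stackrel{\rm def}{=}\max_{\Delta\in K}\{\langle v,\Delta\rangle-u\,\mathcal E(\Delta)\},\qquad \Phi(u)\stackrel{\rm def}{=}\mathbb E\Lambda_u(G).\tag{1}$$

The error is distributed as the maximizer in $\Lambda_{\sqrt n}(G)$, so the envelope theorem gives $E_n=-\Phi'(\sqrt n)$. Treating $n$ as continuous,

$$\int_0^\infty\frac{E_n}{\sqrt n}\,dn=2\Phi(0)=4\sigma B\,\mathbb E\|Z\|.$$

Such identities are due to Pathak & Zhivotovskiy (2026) and Zadik (2026). They rely on the noise being linear in $\Delta$ and having the same normalized law for every $n$. Both properties fail in the problems below, so we need a version that tolerates errors.

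**Lemma 1.** *Let $\|\beta^*\|\le R$ and $K=\{\Delta:\|\beta^*+\Delta\|\le R\}$. Let $\mathcal E\ge0$ be continuous on $K$ with $\mathcal E(0)=0$, and let $G$ be a centered Gaussian vector. Define $\Lambda,\Phi$ by (1), and set $\alpha_n=\Phi(\sqrt n/8)-\Phi(8\sqrt n)$.*

*(a) We have $\alpha_n\ge0$ and $\sum_n\alpha_n/n\le10R\,\mathbb E\|G\|$.*

*(b) Suppose that $\hat\Delta$ minimizes over $K$ a function $\hat{\mathcal E}$ satisfying*

$$\Big|\hat{\mathcal E}(\Delta)-\mathcal E(\Delta)+\frac{\langle S,\Delta\rangle}{\sqrt n}\Big|\le\frac14\mathcal E(\Delta)+\frac{\eta}{\sqrt n}\quad\text{for all }\Delta\in K.\tag{2}$$

*Then $\sqrt n\,\mathcal E(\hat\Delta)\le4[\Lambda_{\sqrt n/2}(S)-\Lambda_{2\sqrt n}(S)]+8\eta$.*

*Proof.* The function $\Phi$ is nonnegative, nonincreasing and Lipschitz, with $\Phi(0)=R\,\mathbb E\|G\|$. Write $\alpha_n=\int_{\sqrt n/8}^{8\sqrt n}|\Phi'(u)|\,du$. A given $u$ is counted when $u^2/64\le n\le64u^2$, and the sum of $1/n$ over this range is at most $1+\log4096<10$. This proves (a).

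For (b), put $u=\sqrt n$. Using both sides of (2),

$$\Lambda_{2u}(S)-\eta\le\max_K(-u\hat{\mathcal E})=-u\hat{\mathcal E}(\hat\Delta)\le\Lambda_{u/2}(S)-\tfrac u4\mathcal E(\hat\Delta)+\eta.\qquad\square$$

## 3. Constrained Linear Regression

### 3.1. Setup

Let $X\sim\mathcal N(0,\Sigma)$ with $0<\operatorname{tr}\Sigma\le C^2$. Let $Y=\langle X,\beta^*\rangle+W$, where $\|\beta^*\|\le R$ and $W\sim\mathcal N(0,\sigma^2)$ is independent of $X$. We allow $\sigma=0$.

The *constrained estimator* $\hat\beta_n$ is the least-norm minimizer of the squared training error over $\|\beta\|\le R$. Set

$$E_n=\mathbb E\|\hat\beta_n-\beta^*\|_\Sigma^2,\qquad \mathcal B_n=\frac{R^2C^2}{n}+\frac{\sigma RC}{\sqrt n}.$$

The two terms correspond to the two regimes conjectured in equation (26) of Liang & Srebro (2010). The constrained estimator lies in the closure of the ridge path. Upper bounds on $E_n$ therefore also hold for their oracle-tuned ridge estimator.

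### 3.2. Preliminary Analysis

We use two facts about a $p\times q$ standard Gaussian matrix $A$, valid for all $t\ge0$.

- **Matrix deviation** (Liaw et al., 2017). For a bounded symmetric set $V\subset\mathbb R^q$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in V}\big|\|Av\|-\sqrt p\,\|v\|\big|\le c\Big(\mathbb E\sup_{v\in V}\langle Z,v\rangle+t\sup_{v\in V}\|v\|\Big).\tag{3}$$
- **Gordon's inequality** (Gordon, 1985), with Gaussian concentration. For a fixed matrix $M$ with $p$ columns, with probability at least $1-2e^{-t^2/2}$,
$$\sup_{\|u\|=1}\big|\|MAu\|-\mathbb E\|MZ\|\big|\le\|M\|(\sqrt q+t).\tag{4}$$

### 3.3. The Area Law

**Proposition 1.** *For every such regression problem, $\mathcal A\le c$. More precisely, with $n_0=R^2C^2/\sigma^2\in(0,\infty]$,*

$$\sum_{n\le n_0}E_n\le cR^2C^2,\qquad\sum_{n>n_0}\frac{E_n}{\sqrt n}\le c\,\sigma RC.$$

Thus a stretch $[N_1,N_2]$ on which $E_n\ge\kappa\mathcal B_n$ has $N_2/N_1\le e^{c/\kappa}$, whatever the dimension, covariance and noise. The conjectured expression is a valid upper bound, but no learning curve follows either term for an extended range.

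*Proof.* Let $\mathbf X$ be the design matrix and $\mathbf W$ the noise vector.

**The range $n>n_0$.** Take $\mathcal E(\Delta)=\|\Delta\|_\Sigma^2$ and $S=2\mathbf X^\top\mathbf W/\sqrt n$. The error of the estimator minimizes $\hat{\mathcal E}(\Delta)=\|\mathbf X\Delta\|^2/n-\langle S,\Delta\rangle/\sqrt n$. By (3), the variable

$$\zeta=\sup_{\|\Delta\|\le2R}\big|n^{-1/2}\|\mathbf X\Delta\|-\|\Delta\|_\Sigma\big|$$

has $\mathbb E\zeta^2\le cR^2C^2/n$. Since $2\zeta x+\zeta^2\le x^2/4+5\zeta^2$, condition (2) holds with $\eta=5\sqrt n\,\zeta^2$.

The vector $G=2\sigma\mathbf X^\top\mathbf W/\|\mathbf W\|$ has law $\mathcal N(0,4\sigma^2\Sigma)$ for every $n$ and is independent of $\mathbf W$. Hence $\mathbb E\|S-G\|\le c\sigma C/\sqrt n$. As $\Lambda_u$ is $2R$-Lipschitz, Lemma 1(b) gives

$$\sqrt n\,E_n\le4\alpha_n+c(\sigma RC+R^2C^2)/\sqrt n.$$

Divide by $n$ and sum, using Lemma 1(a) and $\sum_{n>n_0}n^{-3/2}\le c\min(1,n_0^{-1/2})$.

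**The range $n\le n_0$.** Let $\Pi_n$ project onto the row space of $\mathbf X$, which contains $\hat\beta_n$. Write $\hat\beta_n-\beta^*=v-r_n$, where $v=\hat\beta_n-\Pi_n\beta^*$ and $r_n=(I-\Pi_n)\beta^*$.

If $x$ is the next input, then $\|r_n\|^2-\|r_{n+1}\|^2\ge\langle r_n,x\rangle^2/\|x\|^2$. By Cauchy–Schwarz, the mean of the right side over $x$ is at least

$$\frac{(\mathbb E_x|\langle r_n,x\rangle|)^2}{C^2}=\frac{2\|r_n\|_\Sigma^2}{\pi C^2}.$$

Telescoping gives $\sum_n\mathbb E\|r_n\|_\Sigma^2\le\frac\pi2R^2C^2$.

Next, $\|v\|\le2R$, and comparing the training errors of $\hat\beta_n$ and $\beta^*$ gives $\|\mathbf Xv\|\le2\|\mathbf W\|$. Set $k=\lfloor n/16\rfloor$. Let $s_+$ and $s_-$ be the maximum and minimum of $\|Q\mathbf X^\top u\|$ over unit vectors $u\in\mathbb R^n$. Two applications of (4) show that, with probability at least $1-4e^{-n/32}$,

$$\|\mathbf XPv\|\ge\tfrac14\sqrt n\,\|Pv\|_\Sigma,\qquad s_+-s_-\le4\sqrt n\,\tau_{k+1}.$$

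We can write $v=\mathbf X^\top u$ for some $u$. Then $\|v\|\ge s_-\|u\|$ and $\|v\|^2=\langle u,\mathbf Xv\rangle$, so $s_-\|v\|\le\|\mathbf Xv\|$. On the event above, it follows that

$$\|\mathbf XQv\|\le s_+\|v\|\le\|\mathbf Xv\|+8R\sqrt n\,\tau_{k+1},$$

and therefore

$$\|v\|_\Sigma\le\frac4{\sqrt n}\big(\|\mathbf Xv\|+\|\mathbf XQv\|\big)+2R\tau_{k+1}\le\frac{16\|\mathbf W\|}{\sqrt n}+34R\tau_{k+1}.$$

Off the event, $\|v\|_\Sigma\le2RC$. Thus $\mathbb E\|v\|_\Sigma^2\le c(\sigma^2+R^2\tau_{k+1}^2+R^2C^2e^{-n/32})$. Each term sums to at most $cR^2C^2$ over $n\le n_0$. $\square$

### 3.4. Learning Regimes

In the $1/\sqrt n$ range, the area can be divided among the scales in essentially any way.

**Proposition 2.** *Let $\sigma>0$, let $a_1,\dots,a_m>0$ sum to at most one, and let $N_1,\dots,N_m\ge1$. There is a regression problem such that, for all $j$ and all $n\le N_j$,*

$$E_n\ge c\min\{a_j\sigma RC/\sqrt{N_j},\ a_j^2R^2C^2\}.$$

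Take $a_j=1/m$ and $N_j=2^jN_0$ with $N_0$ large. Then $E_n\ge c\mathcal B_n/m$ over $m$ successive doublings of $n$. So for small $\kappa$, the worst-case length is $T(\kappa)=\Theta(1/\kappa)$.

*Proof.* Use $m$ blocks of independent coordinates. Block $j$ has $d_j=\lceil a_jRC\sqrt{N_j}/\sigma\rceil$ coordinates, with variance $a_jC^2/d_j$ and coefficients $\pm R\sqrt{a_j/d_j}$. Estimating one of these with the wrong sign costs at least $q_j=(a_jRC/d_j)^2\le\sigma^2/N_j$.

Sample laws that differ in that sign alone have Kullback–Leibler divergence $2nq_j/\sigma^2\le2$. By the Bretagnolle–Huber inequality, any estimator misses a uniformly random sign with probability at least $e^{-2}/4$. Its excess risk, averaged over all signs, is then at least $e^{-2}d_jq_j/4$, which gives the stated bound. By symmetry, the constrained estimator has the same risk for every choice of signs. $\square$

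## 4. General Convex Losses

### 4.1. Setup

Let $\ell(a,y)$ be convex and $L$-Lipschitz in $a\in\mathbb R$, with right derivative $\ell'$. A *problem* is now any distribution of $(X,Y)$, in any finite dimension, with $\|X\|\le C$. The risk is $F(\beta)=\mathbb E[\ell(\langle X,\beta\rangle,Y)-\ell(0,Y)]$, and $\beta^*$ minimizes it over $\|\beta\|\le R$.

Let $\hat\beta_n$ be *any* empirical risk minimizer over this ball, and set

$$E_n=\mathbb EF(\hat\beta_n)-F(\beta^*),\qquad\mathcal B_n=\frac{LRC}{\sqrt n}.$$

We measure the roughness of the loss by

$$\omega(t)\stackrel{\rm def}{=}\frac1{2L}\sup_{a,y}\big[\ell'(a+RCt,y)-\ell'(a,y)\big]\in[0,1].$$

This function is nondecreasing and subadditive, so $\omega(xt)\le(1+x)\omega(t)$.

### 4.2. Learning Regimes

**Proposition 3 (Upper Bounds).** *There are universal constants $c,c_0$ such that the following hold for every problem.*

*(a) The area satisfies*
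$$\mathcal A\le c\Big(1+\int_0^1\omega(t)^{1/3}\,\frac{dt}t\Big).$$

*(b) If $\kappa,t\in(0,1]$ and $\omega(t)\le c_0\kappa$, then*
$$T(\kappa)\le c\Big(\frac1\kappa+\log\frac1t+\frac{\omega(t)^2}{\kappa^6}\Big).$$

**Proposition 4 (Lower Bound).** *Let $\ell(a,y)=\rho(a-y)$ with $y\in\mathbb R$, and suppose that $\omega(t)>\gamma>0$. There is a problem on which every empirical risk minimizer satisfies*

$$E_n\ge\frac{\gamma}{50}\,\mathcal B_n\qquad\text{for all }n\text{ with }\frac{1024}{\gamma^2}\le n\le\frac1{16t^2}.$$

These propositions distinguish three cases.

- **Smooth losses.** If $\ell'$ is $H$-Lipschitz, then $\omega(t)\le\min\{1,HRCt/(2L)\}$, and
$$\sum_{n\ge1}\frac{E_n}{\sqrt n}\le c\,LRC\log\Big(2+\frac{HRC}L\Big).\tag{5}$$
This covers logistic regression. It also covers misspecified least squares with bounded labels, by extending the loss linearly outside $[-RC,RC]$. Any Hölder continuous derivative likewise gives bounded area.

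- **Rounded kinks.** For the Huber loss with curvature $H$, apply Proposition 4 with $t=2L/(HRC)$ and $\gamma=1/2$. This shows that (5) is tight, including the logarithm, once $HRC/L$ exceeds a universal constant.

- **True kinks.** If $\rho'$ jumps, then $t$ can be arbitrarily small in Proposition 4, and the regime can be arbitrarily long.

Call $\kappa\in(0,1]$ *sustainable* if $T(\kappa)$ is unbounded over problems and minimizers, with $\ell,R,C$ fixed. Let $\kappa^*$ be the supremum of the sustainable levels, or zero if there are none.

**Corollary 1.** *Let $\ell(a,y)=\rho(a-y)$, and let $J$ be the largest jump of $\rho'$. Then*

$$\frac{J}{100L}\le\kappa^*\le\frac{J}{2c_0L}.$$

*The largest sustainable rate is thus of order $JRC/\sqrt n$. Arbitrarily long norm-controlled regimes exist if and only if $\rho$ fails to be differentiable somewhere.*

*Proof.* The increments of $\rho'$ form a finite measure with largest atom $J$, so $\omega(t)\downarrow J/(2L)$ as $t\downarrow0$. Apply Proposition 4 with any $\gamma<J/(2L)$, and Proposition 3(b) with any $\kappa>J/(2c_0L)$. $\square$

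### 4.3. Upper Bounds

*Proof of Proposition 3.* Rescale so that $L=R=C=1$. We first show that the empirical process is nearly linear. We then replace its coefficient by a Gaussian vector, even though $d$ may far exceed $n$.

**Linearization.** Optimality gives $m\in\partial F(\beta^*)$ with $\langle m,\Delta\rangle\ge0$ on $K$. Subdifferentiation commutes with expectation (Rockafellar & Wets, 1982), so $m=\mathbb E[gX]$ for a measurable selection $g(x,y)\in\partial\ell(\langle x,\beta^*\rangle,y)$. For each data point, define

$$\varphi(s)=\ell(\langle x,\beta^*\rangle+s,y)-\ell(\langle x,\beta^*\rangle,y)-gs.$$

This function is convex, nonnegative and 2-Lipschitz, and $\varphi(0)=0$. Let $D(\Delta)=\mathbb E\varphi(\langle X,\Delta\rangle)$, and let $\hat D$ be its empirical version.

Put $\xi=m-gX$ and $S=n^{-1/2}\sum_i\xi_i$. Then $\xi$ is centered, $\|\xi\|\le2$, and its covariance satisfies $\Gamma\preceq\Sigma$. The true and empirical excess risks are

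$$\mathcal E(\Delta)=\langle m,\Delta\rangle+D(\Delta),\qquad\hat{\mathcal E}(\Delta)=\langle m,\Delta\rangle-\frac{\langle S,\Delta\rangle}{\sqrt n}+\hat D(\Delta).$$

We use Lemma 1 with $G\sim\mathcal N(0,\Gamma)$, so that $\sum_n\alpha_n/n\le10$. Since $D\le\mathcal E$ on $K$, condition (2) holds with

$$\eta=\sqrt n\,\sup_K\big(|\hat D-D|-D/4\big).$$

Fix $h\in(0,1]$ and write $w=2\omega(h)$. A step of length $h$ downhill from $s$ gives $0\le\varphi(s)-h|\varphi'(s)|+hw$. Combining this with $|\varphi'(s+t)-\varphi'(s)|\le w(1+|t|/h)$ yields

$$\varphi(s+t)\le(1+|t|/h)\,\varphi(s)+w|t|\,(2+|t|/h).\tag{6}$$

Use (6) when $|t|\le h$, and the Lipschitz property otherwise, to get

$$\varphi(s+t)\le2\varphi(s)+3w|t|+2t^2/h.\tag{7}$$

**Lemma 2.** $\mathbb E\eta\le c\big(w+h^{-2}n^{-1/2}\big)$.

*Proof.* Write $\varphi_i(\Delta)$ for the $i$th summand of $n\hat D(\Delta)$. With independent random signs $r_i$, let

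$$\mathcal R=\mathbb E\sup_K\sum_i(r_i-\tfrac19)\varphi_i.$$

For an independent copy $\hat D'$ of $\hat D$,

$$\hat D-\tfrac54\hat D'=\tfrac98(\hat D-\hat D')-\tfrac18(\hat D+\hat D'),\qquad\tfrac34\hat D'-\hat D=\tfrac78(\hat D'-\hat D)-\tfrac18(\hat D+\hat D').$$

All the suprema involved are nonnegative because $0\in K$. Jensen's inequality and symmetrization therefore give $\mathbb E\eta\le4\mathcal R/\sqrt n$.

Condition on the data, and let $\bar\varphi_i(\Delta)=\mathbb E_Z\varphi_i(\Delta+hZ)$. The difference $\varphi_i-\bar\varphi_i$ is a $2w$-Lipschitz function of $\langle x_i,\Delta\rangle$. By the contraction inequality,

$$\mathbb E\sup_K\sum_ir_i(\varphi_i-\bar\varphi_i)\le2w\sqrt n.\tag{8}$$

On $K$ we have $\varphi_i\le4$, so (6) gives $\mathbb E_Z\varphi_i(\Delta+hZ)^2\le c_1(\varphi_i(\Delta)+w^2h^2)$.

For $\theta>0$, let $\Psi=\sum_i(\theta r_i\varphi_i-\theta^2\varphi_i^2/2)$. At every point, $\mathbb E_re^{\Psi}\le1$. For $\Delta\in K$, the divergence of $\mathcal N(\Delta,h^2I)$ from $\mathcal N(0,h^2I)$ is at most $2/h^2$. The Donsker–Varadhan inequality and Jensen's inequality give

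$$\mathbb E_r\sup_{\Delta\in K}\mathbb E_Z\Psi(\Delta+hZ)\le\frac2{h^2}+\mathbb E_r\log\mathbb E_Ze^{\Psi(hZ)}\le\frac2{h^2}.$$

Hence, for $\theta\le2/(9c_1)$,

$$\mathbb E\sup_K\sum_i\big(r_i\bar\varphi_i-\tfrac19\varphi_i\big)\le\frac2{\theta h^2}+\frac{c_1\theta nw^2h^2}2.$$

Choose $\theta=\min\{2/(9c_1),\,1/(wh^2\sqrt n)\}$ and add (8). This gives $\mathcal R\le c(w\sqrt n+h^{-2})$. $\square$

**Gaussian replacement.** We need a central limit theorem that remains useful when the dimension is a small fixed fraction of $n$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in dimension at most $k\le n$, with $\|\xi_i\|\le2$ and covariance $\Gamma$. Let $S=n^{-1/2}\sum_i\xi_i$ and $G\sim\mathcal N(0,\Gamma)$. Every 1-Lipschitz $f$ satisfies*

$$|\mathbb Ef(S)-\mathbb Ef(G)|\le c(k/n)^{1/4}.$$

*Proof.* By approximation, assume that $f$ is smooth. Put $b=4/\sqrt n$. For $s\in[0,1]$, let

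$$r=\sqrt{1-s},\qquad A=s\Gamma+b^2I,\qquad V_s=rS+A^{1/2}Z.$$

The values of $\mathbb Ef(V_s)$ at $s=0,1$ are within $b\sqrt k$ of $\mathbb Ef(S)$ and $\mathbb Ef(G)$, respectively. For $0<s<1$,

$$\frac d{ds}\mathbb Ef(V_s)=-\frac12\,\mathbb E\big\langle S/r-\Gamma A^{-1/2}Z,\ \nabla f(V_s)\big\rangle.$$

Take independent copies $\xi_i'$ and let $\delta_i=(\xi_i'-\xi_i)/\sqrt n$. Then $\|\delta_i\|\le b$ and $\mathbb E\delta_i\delta_i^\top=2\Gamma/n$. Exchanging $\xi_i$ with $\xi_i'$ shows that

$$\mathbb E\langle S,\nabla f(V_s)\rangle=\frac12\sum_i\mathbb E\langle\delta_i,\nabla f(V_s+r\delta_i)-\nabla f(V_s)\rangle.$$

Adding $r\delta_i$ to $V_s$ shifts $Z$ by $v_i=rA^{-1/2}\delta_i$, where $\|v_i\|\le1$. This shift has likelihood ratio $\lambda_i=\exp(\langle v_i,Z\rangle-\|v_i\|^2/2)$. The derivative therefore equals $-\frac12\mathbb E\langle U,\nabla f(V_s)\rangle$, where

$$U=\frac1{2r}\sum_i\delta_i(\lambda_i-1)-\Gamma A^{-1/2}Z.$$

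Let $M=\Gamma A^{-1}$. Given $Z$, the summands are independent, so

$$\mathbb E\|U-\mathbb E[U\mid Z]\|^2\le\frac{nb^2}{4r^2}\,\mathbb E\big(e^{\|v_1\|^2}-1\big)\le b^2\operatorname{tr}M.$$

The conditional mean is $\frac n{2r}\mathbb E[\delta_1(\lambda_1-1-\langle v_1,Z\rangle)\mid Z]$. Integrating its squared norm over $Z$ gives

$$\frac{n^2}{4r^2}\,\mathbb E\Big[\langle\delta_1,\delta_2\rangle\big(e^{\langle v_1,v_2\rangle}-1-\langle v_1,v_2\rangle\big)\Big]\le\frac{n^2b^2}{4r^2}\,\mathbb E\langle v_1,v_2\rangle^2\le b^2\operatorname{tr}(M^2).$$

Now $0\preceq M\preceq I/s$ and $\operatorname{tr}M\le\min(k/s,n)\le\sqrt{kn/s}$. Thus $\mathbb E\|U\|^2\le32\sqrt{k/n}\,s^{-3/2}$. The derivative is bounded by $c(k/n)^{1/4}s^{-3/4}$, and integrating over $s$ proves the lemma. $\square$

We return to the learning problem and fix $1\le k\le n$. Note that $\tau_{k+1}^2\le1/k$. Define

$$\tilde{\mathcal E}(\Delta)=\langle m,\Delta\rangle+D(P\Delta),$$

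and let $\tilde\Lambda_u$ be the corresponding maximum in (1). Apply (7) with $t=\pm\langle X,Q\Delta\rangle$, whose second moment is at most $4\tau_{k+1}^2$. With $\nu=6w\tau_{k+1}+8/(hk)$, we get $\mathcal E\le2\tilde{\mathcal E}+\nu$ and $\tilde{\mathcal E}\le2\mathcal E+\nu$ on $K$. Consequently,

$$\Lambda_{2u}\le\tilde\Lambda_u+u\nu,\qquad\tilde\Lambda_{2u}\le\Lambda_u+u\nu.\tag{9}$$

The objective in $\tilde\Lambda_u$ is linear in the tail coordinates, so we can maximize over them explicitly:

$$\tilde\Lambda_u(v)=\psi\big(Pv,\|Q(v-um)\|\big)-\langle v-um,\beta^*\rangle,$$

$$\psi(p,z)=\max_{a=Pa,\ \|a\|\le1}\Big\{\langle p-um,a\rangle+z\sqrt{1-\|a\|^2}-uD(a-P\beta^*)\Big\}.$$

The function $\psi$ is 1-Lipschitz in each argument. The remaining linear term has the same mean at $v=S$ and $v=G$. So the tail matters only through one norm, and we now check that this norm concentrates.

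Let $V$ be either $S$ or $G$, and let $U=Q(V-um)$. Write $\Gamma_Q=Q\Gamma Q\preceq I/k$. In both cases,

$$z_0^2\stackrel{\rm def}{=}\mathbb E\|U\|^2=\operatorname{tr}\Gamma_Q+u^2\|Qm\|^2,\qquad\operatorname{Var}\|QV\|^2\le2\operatorname{tr}(\Gamma_Q^2)+\frac4n\operatorname{tr}\Gamma_Q.$$

It follows that

$$\operatorname{Var}\|U\|^2\le2\operatorname{Var}\|QV\|^2+8u^2m^\top\Gamma_Qm\le12z_0^2/k,$$

and hence $\mathbb E\big|\|U\|-z_0\big|\le\sqrt{12/k}$. Applying Lemma 3 to the vectors $P\xi_i$ and the function $\psi(\cdot,z_0)$ gives, for every $u\ge0$,

$$|\mathbb E\tilde\Lambda_u(S)-\mathbb E\tilde\Lambda_u(G)|\le c\big((k/n)^{1/4}+k^{-1/2}\big).\tag{10}$$

Now set $u=\sqrt n$. Up to the errors in (9) and (10), we can bound $\mathbb E\Lambda_{u/2}(S)$ above by $\Phi(u/8)$, passing through $\tilde\Lambda_{u/4}$. Likewise, we can bound $\mathbb E\Lambda_{2u}(S)$ below by $\Phi(8u)$, passing through $\tilde\Lambda_{4u}$. Lemmas 1(b) and 2 then give

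$$\sqrt n\,E_n\le4\alpha_n+c\Big[\Big(\frac kn\Big)^{1/4}+\frac1{\sqrt k}+\frac{\sqrt n}{hk}+\frac1{h^2\sqrt n}+\omega(h)\big(1+\sqrt n\,\tau_{k+1}\big)\Big].\tag{11}$$

The sequence $\alpha_n$ does not depend on $h$ or $k$, so these may vary with $n$.

**Part (a).** Take $h=n^{-1/8}$, $\varepsilon=\max\{\omega(h)^{1/3},n^{-1/16}\}$ and $k=\lceil\varepsilon^4n\rceil$. Then $n^{3/4}\le k\le n$ and $\sqrt n\,\tau_{k+1}\le\varepsilon^{-2}$, so the bracket in (11) is at most $c\varepsilon$. Divide by $n$ and sum, using

$$\sum_{n\ge2}\frac{\omega(n^{-1/8})^{1/3}}n\le8\int_0^1\omega(t)^{1/3}\,\frac{dt}t.$$

**Part (b).** Take $h=t$, $\varepsilon=c_0\kappa$ and $k=\lceil\varepsilon^4n\rceil$, with $c_0\le1$ to be chosen. Sample sizes below $(t\varepsilon)^{-10}$ contribute at most $1+10\log(1/(t\varepsilon))$ to $T(\kappa)$. For the remaining $n$, (11) gives

$$\sqrt n\,E_n\le4\alpha_n+c_2\varepsilon+c_2\,\omega(t)\sqrt n\,\tau_{k+1},$$

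where $c_2\ge1$ does not depend on $c_0$. Set $c_0=1/(3c_2)$.

If $\sqrt nE_n\ge\kappa$, then either $\alpha_n\ge\kappa/12$ or $1/n\le\omega(t)^2\tau_{k+1}^2/\varepsilon^2$. The first case contributes at most $120/\kappa$ to $T(\kappa)$. Each $k$ arises from at most $2\varepsilon^{-4}$ values of $n$, and $\sum_j\tau_j^2\le1$. The second case therefore contributes at most $2\omega(t)^2/\varepsilon^6$. $\square$

### 4.4. Lower Bounds

The mechanism is easiest to see for the hinge loss $(1-ya)_+$, with $R=2$. Let $e_0,\dots,e_d$ be orthonormal, and let $j$ be uniform on $\{1,\dots,d\}$. With equal probability, take $(X,Y)=(e_0+e_j,+1)$ or $(e_0/2,-1)$. As $d\to\infty$, the excess risk at $\beta_0\le1$ tends uniformly to $(1-\beta_0)/4$.

Suppose the sample has $p$ positive points with distinct indices, where $1\le p<n$. Put weight $\sqrt{3/p}$ on these indices and set $\beta_0=1-\sqrt{3/p}$. This vector is feasible and has no loss on the positive points. The loss on the negative points increases with $\beta_0$, so every minimizer has $\hat\beta_0\le1-\sqrt{3/p}$. For any $N$, a large enough $d$ therefore gives

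$$E_n\ge\frac1{5\sqrt n}\qquad\text{for all }2\le n\le N.$$

The irrelevant features shift the training predictions by about $1/\sqrt n$, and the signal coefficient compensates. At test time only the compensation remains, and at a kink it has a first-order cost.

*Proof of Proposition 4.* Rescale so that $L=R=1$ and $C=\sqrt2$. After translating $\rho$, it has subgradients $g_\pm$ at $\pm t$ with $g_+-g_-\ge2\gamma$. After reflecting it if necessary, $g_++g_-\ge0$. Both changes can be absorbed into the data. Put $\mu=g_+-\gamma/2$, so that $\gamma/2\le\mu\le\rho'(\infty)$.

With equal probability, take

$$(X,Y)=(e_0+e_j,\,0)\qquad\text{or}\qquad(X,Y)=\Big(-\frac{\mu}{\rho'(\infty)}e_0,\,-M\Big).$$

Let $d,M\to\infty$. All $o(1)$ terms below are uniform over the unit ball and over the finitely many $n$ in the proposition.

A point of the second type has loss $\rho(M)-\mu\beta_0+o(1)$. Since $\mathbb E|\beta_j|\le d^{-1/2}$, we have $2F(\beta)=\rho(\beta_0)-\mu\beta_0+o(1)$, up to an additive constant. Comparison with $te_0$ gives

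$$F(\beta)-F(\beta^*)\ge\tfrac\gamma4(\beta_0-t)-o(1).\tag{12}$$

Let $p$ count the sample points of the first type. With probability at least $3/4-o(1)$, their indices are distinct and $|n-2p|\le2\sqrt n$. On this event $p\ge n/4$, and $\hat\mu=\mu(n-p)/p$ satisfies $|\hat\mu-\mu|\le8/\sqrt n\le\gamma/4$. In particular, $\gamma/4\le\hat\mu\le1$. The function $f(s)=\rho(s)-\hat\mu s$ has a minimizer $s_0\in[-t,t]$, and

$$f(s)\ge f(s_0)+\tfrac\gamma4(|s|-t)_+.$$

Let $\bar\beta$ be the average of the coordinates of $\hat\beta_n$ at the $p$ observed indices, so that $\bar\beta\ge-p^{-1/2}$. Divide the total training loss by $p$ and drop the constant. By Jensen's inequality, its value at $\hat\beta_n$ is at least $f(\hat\beta_0+\bar\beta)+\hat\mu\bar\beta-o(1)$.

For a competitor, let $\theta=\sqrt{1-4/p}$. Put $-\theta/\sqrt p$ on the observed indices and set $\beta_0=s_0+\theta/\sqrt p$. This vector is feasible and has value $f(s_0)-\hat\mu\theta/\sqrt p+o(1)$. Since $1-\theta\le4/p$, comparing the two values gives, for large $d$ and $M$,

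$$\tfrac\gamma4\big(|\hat\beta_0+\bar\beta|-t\big)_++\hat\mu\big(\bar\beta+p^{-1/2}\big)\le5p^{-3/2}.$$

Both terms are nonnegative. Using $\hat\mu\ge\gamma/4$, $p\ge80/\gamma$ and $t\le1/(4\sqrt n)$, we obtain

$$\hat\beta_0-t\ge\frac1{\sqrt p}-2t-\frac{20}{\gamma p^{3/2}}\ge\frac1{4\sqrt n}.$$

By (12), sufficiently large $d$ and $M$ give $E_n\ge\gamma/(32\sqrt n)\ge\gamma\mathcal B_n/50$ throughout the range. $\square$

## 5. Discussion

Norm-based rates are well understood one sample size at a time. Upper bounds of the form $\mathcal B_n$ for smooth losses are due to Srebro et al. (2010), with sharper Gaussian versions in Zhou et al. (2021). Srebro et al. (2010) and Shamir (2015) prove lower bounds of the same order. Our results constrain how the risks at different sample sizes can coexist, and this separates losses with the same worst-case exponent, such as the logistic and hinge losses.

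Other work studies regimes under specific scalings. Dobriban & Wager (2018) address Liang and Srebro's question by varying the signal strength at a fixed ratio $d/n$. Cui et al. (2021) describe crossovers under power-law spectra. For a fixed distribution, rates of $o(n^{-1/2})$ are known in classification (Hanneke & Moran, 2026) and finite-dimensional stochastic convex optimization (Hinder & Jiang, 2026). Those statements concern the limit and give no uniform bound on how long the worst-case rate persists.

The closest results are the identities of Pathak & Zhivotovskiy (2026) and Zadik (2026), which concern a fixed additive noise vector of varying size. Our contribution is to carry the area principle to learning from samples, uniformly in the dimension, and to identify where it fails.

Several tools are borrowed:

- Section 3 uses a potential argument from online regression (Cesa-Bianchi et al., 1996), the spectral split of Bartlett et al. (2020), and a superposition of hard problems in the spirit of Antos & Lugosi (1998).
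- Lemma 2 combines self-bounding (Srebro et al., 2010), offset symmetrization (Liang, Rakhlin & Sridharan, 2015) and Gaussian PAC-Bayes smoothing (Langford & Shawe-Taylor, 2002).
- Lemma 3 adapts the method of Bonis (2020). The bound of Eldan et al. (2020) is stronger for small $k$, but carries a logarithmic factor in $n$.
- Zhou et al. (2022) show how irrelevant features in effect smooth the loss. Section 4.4 uses this effect at many sample sizes on one distribution.

We do not claim that the exponents $1/3$ and $6$ in Proposition 3 are optimal. Proposition 4 concerns empirical risk minimization and does not exclude other estimators that avoid the long regime. Finally, our Gaussian replacement uses the Euclidean ball in an essential way, and we leave open which other norms obey an area law.
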